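# Fractional and Ex-post Stability under Weak Priorities: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lotteries that assign objects to agents when objects rank agents by priorities that may contain ties. In the hierarchy of stability concepts of Aziz and Klaus, fractional and ex-post stability are equivalent for strict preferences and strict priorities, but not in general. We determine exactly which weak priority structures preserve the equivalence, assuming that there are at least as many objects as agents and that objects find all agents acceptable. The two concepts coincide at every profile of strict preferences if and only if the priority structure contains neither of two kinds of cycles. It suffices to look for cycles with at most nine agents, so the condition can be checked in polynomial time. If every priority order is used by at least two objects and some object ties three agents, the acyclic structures form two explicit families. For equal numbers $n\ge4$ of mutually acceptable agents and objects, we also solve the corresponding problem for weak preferences.

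*JEL Classification Numbers:* C63, C78, D47.

## 1 Introduction

School districts typically sort students into a few priority classes and use a lottery to settle the remaining conflicts. The result is a random matching, a matrix of assignment probabilities. To implement such a matrix without violating priorities, one has to write it as a lottery over weakly stable deterministic matchings. We ask for which priorities a simple system of linear inequalities tells us whether this can be done.

**Fractional and ex-post stability:** Aziz and Klaus (2019) organize five stability concepts into a hierarchy. For strict preferences and strict priorities it reads

$$\text{ex-ante}\Rightarrow\text{robust ex-post}\Rightarrow\text{ex-post}\Leftrightarrow\text{fractional}\Rightarrow\text{claimwise}.\tag{1}$$

The equivalence in (1) is the description of the stable matching polytope due to Vande Vate (1989) and Rothblum (1992); see also Roth, Rothblum, and Vande Vate (1993) and Teo and Sethuraman (1998). Aziz and Klaus show that all implications from left to right survive the introduction of ties. Using an example of Doğan, they also show that fractional stability then no longer implies ex-post stability.

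Aziz, Biró, Csáji, and Pourmiri (2026) prove that testing ex-post stability is NP-complete, even with strict preferences and dichotomous priorities. They obtain an equivalence with ties after replacing weak stability by strong stability. For weak stability, Bauckholt and Sanità (2020) study adjacency and diameter of the polytope without a linear description. To our knowledge, the weak priority structures at which (1) remains true have not been identified.

**Conditions on priorities:** A designer usually fixes priorities before learning preferences, so it is natural to look for conditions on priorities alone. This approach goes back to Ergin (2002). Ehlers and Erdil (2010), Han (2018), and Ehlers and Westkamp (2018) develop it for weak priorities. Those papers concern the efficiency and strategy-proofness of deterministic stable rules. We borrow from them the form of the question and the use of forbidden configurations of ties and priority comparisons.

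**Overview of the results:** Our main result, Theorem 1, concerns equal numbers of mutually acceptable agents and objects. It states that (1) holds at every profile of strict preferences if and only if priorities are *acyclic* in the sense of Definition 3. Ties are otherwise unrestricted in size and position. The theorem extends the equivalence in (1) to the largest possible class of weak priority structures, and it supplies a counterexample at every other structure.

We add four results.

- Acyclicity can be checked in polynomial time (Proposition 3).
- If every priority order is used at least twice and some tie has three or more agents, the acyclic structures form two explicit families (Proposition 4).
- For weak preferences and $n\ge4$, a stronger condition is necessary and sufficient. Under it, the first four concepts in (1) coincide (Proposition 5).
- Theorem 1 remains true if agents may find objects unacceptable and there are more objects than agents (Theorem 2).

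Section 2 treats equal numbers of agents and objects, Section 3 treats generalized random matchings, and Section 4 concludes. The Appendix proves the bound on the size of cycles.

## 2 The base model with weak priorities

There are a set $N$ of $n$ **agents** and a set $O$ of $n$ **objects**. Each object $o$ has a weak order $\succsim_o$ on $N$, and these orders form the **priority structure**. Each agent $i$ has preferences $\succsim_i$ over $O$, which are strict except in Section 2.5.

A **random matching** is a bistochastic matrix $p=[p(i,o)]$. It is **deterministic** if its entries are $0$ or $1$. For a deterministic matching $M$ we write $M(i)$ for the object of agent $i$. When we put a set in an argument of $p$, we sum over that set.

### 2.1 Stability concepts

For a pair $(i,o)$, let

$$B_p(i,o)=\sum_{o'\ne o:\ o'\succsim_i o}p(i,o'),\qquad W_p(i,o)=\sum_{o'\prec_i o}p(i,o'),$$

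$$H_p(i,o)=\sum_{j\ne i:\ j\succsim_o i}p(j,o),\qquad L_p(i,o)=\sum_{j\prec_o i}p(j,o).$$

Rows and columns sum to one, so the **slack** of $(i,o)$ has two expressions:

$$\sigma_p(i,o)=B_p(i,o)-L_p(i,o)=H_p(i,o)-W_p(i,o).$$

Agent $i$ **holds** $o$ if $p(i,o)>0$ and **passes** $o$ if $W_p(i,o)>0$. A **lowest holder** of $o$ is a holder $i$ with $L_p(i,o)=0$. We call $(i,o)$ an **envy pair** if $W_p(i,o)>0$ and $L_p(i,o)>0$.

**Definition 1 (Stability concepts; Aziz and Klaus, 2019).** A deterministic matching is *weakly stable* if it has no envy pair. A random matching $p$ is

- *ex-ante weakly stable* if it has no envy pair;
- *robust ex-post weakly stable* if every decomposition of $p$ into deterministic matchings uses only weakly stable ones;
- *ex-post weakly stable* if some decomposition does;
- *fractionally weakly stable* if $\sigma_p(i,o)\ge0$ for all $(i,o)$;
- *claimwise weakly stable* if $B_p(i,o)\ge p(j,o)$ whenever $i\succ_o j$.

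Aziz and Klaus prove, for weak preferences and weak priorities, that each of these five properties implies the next and that they coincide for deterministic matchings. From now on we omit the word "weakly" from their names.

### 2.2 Acyclic priorities

Consider a sequence $P=(a_1,x_1,a_2,\dots,x_{r-1},a_r)$ of $r\ge2$ distinct agents and $r-1$ distinct objects. An agent **points to** a neighboring agent in $P$ if the neighbor has weakly higher priority for the object between them.

**Definition 2 (Bridge).** The sequence $P$ is a *bridge* if each of its agents points to at least one neighbor. Its *ends* are $a_1$ and $a_r$, and its other agents are *interior*. Agents and objects that do not occur in $P$ are *off* $P$.

Every tie $a\sim_x a'$ gives a bridge $(a,x,a')$. If $u$ is an end of a bridge, $c$ and $w$ are off it, and $u\succsim_w c$, then appending $w$ and $c$ gives another bridge. We call this *extending at $u$ through $w$ to $c$*.

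Conversely, every bridge contains a tie. Let $t$ be the least index such that $a_{t+1}$ points to $a_t$. Then each of $a_1,\dots,a_t$ points to his successor, and $a_t\sim_{x_t}a_{t+1}$. We call $a_1,\dots,a_t$ the **leg** of $a_1$. The leg of $a_r$ is defined symmetrically, and the two legs are disjoint.

**Definition 3 (Cycles and acyclicity).** Let $P$ be a bridge with ends $a$ and $a'$.

- A *type I cycle* consists of $P$ together with an object $y$ and an agent $k$, both off $P$, such that $a\succ_y k$ and $a'\succ_y k$.
- A *type II cycle* consists of $P$, a number $s\in\{1,2\}$, distinct agents $c_0,\dots,c_s$ off $P$, and distinct objects $y,y',w_1,\dots,w_s$ off $P$, such that
$$c_s\succsim_y a\succ_y c_0,\qquad a'\succsim_{y'}c_0\succ_{y'}a,\qquad c_{t-1}\succsim_{w_t}c_t\quad(t=1,\dots,s).$$

A priority structure is *acyclic* if it has no cycle of either type.

Strict priorities have no bridges and are therefore acyclic. The absence of type I cycles can be restated as follows:

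$$\text{if a bridge has ends }u,v\text{ and }c,o\text{ are off it, then }c\succsim_o u\text{ or }c\succsim_o v.\tag{2}$$

**Example 1 (Type II cycles have to be excluded separately).** Consider the following priorities, where brackets mark a tie:

$$x:\ 4\ \ 3\ \ [1\ 2]\qquad\quad y:\ 4\ \ 1\ \ 3\ \ 2\qquad\quad y':\ 4\ \ 2\ \ 3\ \ 1\qquad\quad w:\ 3\ \ 4\ \ 1\ \ 2.$$

The bridge $(1,x,2)$ with $c_0=3$, $c_1=4$, and $w_1=w$ is a type II cycle.

There is no type I cycle. Its bridge would contain agents $1$ and $2$, with at least one of them as an end. Agent $4$ is above both at every object, so $k=3$. Agent $4$ would then have nobody to point to, so the ends would be $1$ and $2$. But no object ranks both above $3$. $\diamond$

**Lemma 1.** *Suppose there is no type I cycle. Let a bridge have ends $u,v$, and let agents $c\ne d$ and objects $o\ne w$ be off it. Suppose $o$ does not tie $c$ and $d$. If $u\succ_o c$ and $v\succsim_w d$, then $c\succ_o d$ and $c\succ_w v\sim_w d$.*

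**Proof.** If $d\succ_o c$, extend at $v$ through $w$ to $d$. Both ends are now above $c$ at $o$, contrary to (2). Hence $c\succ_o d$.

If $v\succsim_w c$, extend at $v$ through $w$ to $c$. Both ends are now above $d$ at $o$, contrary to (2). Hence $c\succ_w v$.

If $v\succ_w d$, extend at $u$ through $o$ to $c$. Both ends are now above $d$ at $w$, contrary to (2). Hence $v\sim_w d$. $\square$

### 2.3 Relations between fractional and ex-post stability

**Theorem 1.** *In the model of this section, the following statements about a weak priority structure are equivalent.*

*(a) It is acyclic.*

*(b) At every profile of strict preferences, fractional stability and ex-post stability coincide; that is, the hierarchy (1) holds.*

We prove the two directions as Propositions 1 and 2. Like Doğan's example, our counterexamples use only the probabilities $0$, $\frac12$, and $1$.

**Proposition 1.** *If the priority structure has a cycle, then there are strict preferences and a fractionally stable random matching such that, in each of its decompositions, unstable matchings have total weight at least $\frac12$.*

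**Proof.** Let the bridge of the cycle be $(a_1,x_1,\dots,a_r)$, with $a=a_1$ and $a'=a_r$. Each interior agent ranks first an adjacent object through which he points to a neighbor, and ranks the other adjacent object second. The remaining agents of the cycle get the lists below. Unlisted objects follow in any order.

*Type I.* By symmetry assume $a'\succsim_y a$. Since $n\ge r+1$, there is an object $z\ne y$ off the bridge. Use

$$a:\ x_1,\ y,\ z\qquad\quad a':\ x_{r-1},\ y\qquad\quad k:\ y,\ z.$$

*Type II.* Put $w_{s+1}=y$ and use

$$a:\ x_1,\ y,\ y'\qquad a':\ x_{r-1},\ y'\qquad c_0:\ y,\ y',\ w_1\qquad c_t:\ w_t,\ w_{t+1}\quad(1\le t\le s).$$

In both cases, each agent of the cycle receives his first and his last listed object with probability $\frac12$ each. This allocates all listed objects exactly. Match the other agents to the other objects deterministically, and let each of them rank his object first. Call the result $p$.

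Whenever $i$ passes $o$, we have $W_p(i,o)=\frac12$. By the definitions of bridge and cycle, some other holder of $o$ then has weakly higher priority than $i$, so $H_p(i,o)\ge\frac12$. Thus $p$ is fractionally stable.

In any decomposition, the matchings that give $a$ his last listed object have total weight $\frac12$. Take one of them. For type I, it gives $y$ to $k$, so $(a,y)$ is an envy pair. For type II, it gives either $y$ or $w_1$ to $c_0$. In the first case $(a,y)$ is an envy pair, and in the second $(c_0,y')$ is. $\square$

For strict priorities, the classical argument gives each agent the best object he holds and splits off the resulting matching (Rothblum, 1992; Roth, Rothblum, and Vande Vate, 1993). With ties, several agents may have the same best object. We therefore impose the relevant requirement only on some agents, and use Hall's theorem to examine why a matching meeting it might not exist.

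**Proposition 2.** *If priorities are acyclic and preferences are strict, then fractional stability implies ex-post stability.*

**Proof.** Let $p$ be an extreme point of the polytope of fractionally stable random matchings. It suffices to show that $p$ is deterministic. Holding, passing, and envy pairs refer to $p$ throughout.

Call a deterministic matching $M$ *compatible* if its support lies in that of $p$, and $\sigma_M(i,o)=0$ for every envy pair with $\sigma_p(i,o)=0$. If $(i,o)$ is not an envy pair, then every random matching with support inside that of $p$ has $W=0$ or $L=0$ at $(i,o)$, and so has nonnegative slack there. Hence, for compatible $M$ and small $\varepsilon>0$, both $p\pm\varepsilon(M-p)$ are fractionally stable. This forces $p=M$.

We assume that there is no compatible matching and derive a contradiction.

**Step 1: An auxiliary graph.** Call an object $y$ *contested* if it belongs to an envy pair. Among the agents forming an envy pair with $y$, let $e_y$ have lowest priority for $y$. Define

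$$S_y=\{i: i\succsim_y e_y\text{ and }i\text{ holds or passes }y\},\qquad J_y=\{j: e_y\succ_y j\text{ and }j\text{ holds }y\}.$$

Put $\ell(y)=p(J_y,y)>0$. Fractional stability gives

$$B_p(i,y)\ge L_p(i,y)\ge\ell(y)\qquad(i\in S_y).\tag{3}$$

An agent is a *senior* if he belongs to some $S_y$. For a senior $i$, let $y(i)$ be his most preferred object $y$ with $i\in S_y$.

Let $G$ be the bipartite support graph of $p$ after deleting all edges $(i,o)$ such that $i$ is a senior and $y(i)\succsim_i o$. By (3), the probability $\delta(i)$ on the deleted edges of a senior $i$ satisfies

$$\delta(i)\le1-\ell(y(i))<1.\tag{4}$$

Let $f(i)$ be the best object that $i$ holds. We record four facts.

- **(G1)** *The edge $(i,f(i))$ is in $G$, and $i$ is a lowest holder of $f(i)$.* The first claim follows from (4), and the second from $L_p(i,f(i))\le B_p(i,f(i))=0$.
- **(G2)** *A senior $i$ is a lowest holder of each of his neighbors $o$ in $G$.* He passes $o$, because $o\succ_i y(i)$ and he holds or passes $y(i)$. If he were not a lowest holder, then $i\in S_o$, contrary to the choice of $y(i)$.
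- **(G3)** *The neighbors in $G$ of a contested object $y$ lie in $J_y$.* Its other holders lie in $S_y$, and their edges to $y$ were deleted.
- **(G4)** *A path in the support graph between two agents is a bridge if its ends are lowest holders of their adjacent objects and no interior agent is a senior.* An interior agent passes the better of his two adjacent objects. As he is in no envy pair, he is a lowest holder of that object.

Suppose $M$ is a perfect matching of $G$, and let $(i,y)$ be an envy pair. Then $M(i)\succ_i y$, and $y$ goes to a member of $J_y$. Thus $\sigma_M(i,y)=1-1=0$, and $M$ is compatible. So $G$ has no perfect matching.

**Step 2: A bridge between two seniors.** By Hall's theorem, there is an inclusion-minimal set $Z\subseteq N$ whose neighborhood $X$ in $G$ satisfies $|X|<|Z|$. Fix $z_0\in Z$. By minimality, $|X|=|Z|-1$, and $G$ contains a matching $\mu$ of $Z\setminus\{z_0\}$ onto $X$.

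Grow the usual alternating tree from $z_0$. While the current set $Z'$ is a proper subset of $Z$, it has at least $|Z'|$ neighbors. One of them is $\mu(z)$ for some $z\in Z\setminus Z'$, and we attach $z$ through this object. We obtain a tree on $Z$ whose edges are labeled bijectively by $X$. Each label is adjacent in $G$ to both endpoints of its edge.

Let $\Sigma$ be the set of seniors in $Z$, and let $Y=X\cap\{y(i):i\in\Sigma\}$. The edges of $G$ at $Z$ carry probability $|Z|-\sum_{i\in\Sigma}\delta(i)$. By (G3), they carry at most $|X|-\sum_{y\in Y}(1-\ell(y))$. Hence

$$\sum_{i\in\Sigma}\delta(i)\ \ge\ 1+\sum_{y\in Y}(1-\ell(y)).$$

For each $y\in Y$, set aside one $i\in\Sigma$ with $y(i)=y$. By (4), the values $\delta(i)$ of the remaining seniors sum to at least one, so at least two seniors remain. Thus $|\Sigma|\ge|Y|+2$.

Deleting the tree edges labeled by $Y$ leaves $|Y|+1$ components, and one of them contains two seniors. Choose a shortest path between two seniors in that component:

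$$P=(a_1,x_1,\dots,a_r),\qquad a=a_1,\quad a'=a_r.$$

It has no interior senior, so it is a bridge by (G2) and (G4). The objects $y=y(a)$ and $y'=y(a')$ are off $P$.

Some $j\in J_y$ is not an interior agent of $P$. If $y\notin X$, this is because interior agents have no deleted edges and so do not hold $y$. If $y\in X$, both endpoints of the tree edge labeled $y$ lie in $J_y$, and they cannot both lie on $P$.

Since $a\succ_y j$, either $j=a'$, or $j$ is off $P$ and (2) gives $j\succsim_y a'$. Together with the symmetric argument, this shows

$$i\succ_y a'\quad(i\in S_y),\qquad\qquad i\succ_{y'}a\quad(i\in S_{y'}).\tag{5}$$

In particular, $a\succ_y a'$, $a'\succ_{y'}a$, and $y\ne y'$.

**Step 3: The agents off $P$.** By (2) and (5), every agent $c$ off $P$ satisfies $c\succsim_y a'$ and $c\succsim_{y'}a$. If $c\sim_y a'$, apply (2) to the bridge $(a',y,c)$, the object $y'$, and the agent $a$. This gives $c\sim_{y'}a$. The converse is symmetric. So the agents off $P$ split into

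$$V=\{c\text{ off }P:\ c\succ_y a',\ c\succ_{y'}a\},\qquad D=\{d\text{ off }P:\ d\sim_y a',\ d\sim_{y'}a\}.$$

By (5), $S_y\subseteq V\cup\{a\}$ and $S_{y'}\subseteq V\cup\{a'\}$.

**(V1)** *No object other than $y$ ties two agents of $V\cup\{a\}$. No object other than $y'$ ties two agents of $V\cup\{a'\}$.*

A tie of the first kind would be a bridge with both ends above $a'$ at $y$, contrary to (2). The second claim is symmetric. It follows that no object ties two agents of $V$. By (G1), $f$ is injective on $V$.

**(V2)** *For $c\in V$, the object $w=f(c)$ is off $P$, and its holders lie in $V\cup\{a,a'\}$.*

By symmetry assume $w\ne y'$. If $w$ lies on $P$ or is held by an interior agent, go from $c$ through $w$ and then along $P$ to $a'$. This path avoids $a$ and $y'$, and it is a bridge by (G1), (G2), and (G4). If $w$ is held by some $d\in D$, then $d\succsim_w c$, so $w\ne y$ and $(a',y,d,w,c)$ is a bridge. In every case both ends, $c$ and $a'$, are above $a$ at $y'$. This contradicts (2).

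**Step 4: The set $D$ is empty.** Suppose $d\in D$. Let $c\in V$, and let $w$ be off $P$. We claim that $c\succ_w a$.

For $w=y'$ this is part of the definition of $V$. For $w\ne y'$, if $a\succsim_w c$, extend $P$ at $a$ through $w$ to $c$. Both ends are then above $d$ at $y'$, contrary to (2). This proves the claim, and symmetrically $c\succ_w a'$.

By (G1) and (V2), all holders of $f(V)$ therefore lie in $V$. Since $|f(V)|=|V|$, agents in $V$ hold nothing outside $f(V)$.

As $H_p(e_y,y)\ge W_p(e_y,y)>0$, the object $y$ has a holder $j\ne e_y$ with $j\succsim_y e_y$. Both $j$ and $e_y$ lie in $S_y\subseteq V\cup\{a\}$, and all of $V$ is above $a$ at $y$. Hence $j\in V$, and so $y\in f(V)$. Every holder of $y$ then lies in $V$ and is above $a$. This contradicts $J_y\ne\emptyset$.

**Step 5: A candidate matching.** Now $|V|=n-r$. Hence exactly one object lies neither in $f(V)$ nor on $P$.

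Suppose $y=f(k)$ and $y'=f(k')$ with $k,k'\in V$. Then $k\ne k'$. By (G1), $a\succ_y k$ and $a'\succ_{y'}k'$, which contradicts Lemma 1. By symmetry we may therefore assume that $y'$ is the one remaining object, and that

$$y=f(k),\qquad k\in V,\qquad a\succ_y k.$$

**(V3)** *If $d\in V\setminus\{k\}$, $w$ is off $P$, and $a'\succsim_w d$, then $w=y'$, $k\succ_y d$, and $k\succ_{y'}a'\sim_{y'}d$.*

Indeed, $w\ne y$ because $d\succ_y a'$. Apply Lemma 1 with $(u,v,c,o)=(a,a',k,y)$, and then use (V1).

It follows that $a'$ holds no object $f(d)$ with $d\in V\setminus\{k\}$. He does not hold $f(k)=y$ either, because $k\succ_y a'$. So the holders of $f(V)$ lie in $V\cup\{a\}$.

If any agent on $P$ were adjacent to $y'$ in $G$, then $G$ would have a perfect matching: give $y'$ to that agent, give the objects on $P$ to the other agents on $P$, and use $f$ on $V$. Consequently:

- interior agents hold only objects on $P$;
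- if $a$ holds $y'$, then $y\succ_a y'$.

Moreover, $a'$ holds $y'$. Otherwise the $r-1$ agents $a_2,\dots,a_r$ would exhaust the $r-1$ objects on $P$, although $a$ holds $x_1$.

Define a matching $M$ by

$$M(c)=f(c)\quad(c\in V),\qquad M(a_t)=x_t\quad(t<r),\qquad M(a')=y'.$$

It lies in the support of $p$, and all its edges except $(a',y')$ are in $G$. Let $(i,o)$ be an envy pair.

- If $o\ne y'$, then $o$ goes to a member of $J_o$ and $M(i)\succ_i o$. For $i=a'$ this uses $y'=y(a')$. So $\sigma_M(i,o)=1-1=0$.
- If $o=y'$ and $i\succ_{y'}a'$, then again $\sigma_M(i,o)=1-1=0$.
- If $(i,o)=(a',y')$, then $\sigma_M(i,o)=0-0=0$.

Since $M$ is not compatible, there is an envy pair $(i,y')$ with

$$i\in V,\qquad a'\succsim_{y'}i,\qquad\sigma_p(i,y')=0.$$

No $d\in V$ is below $i$ at $y'$. Otherwise $a'\succ_{y'}d$, so $d=k$ by (V3). Then $i\ne k$, and (V3) applied to $i$ gives $k\succ_{y'}a'$, a contradiction. Thus $a$ is the only holder of $y'$ below $i$, and

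$$B_p(i,y')=L_p(i,y')=p(a,y')>0.\tag{6}$$

**Step 6: The contradiction.** Suppose $R\subseteq V$ and all holders of $f(R)$ lie in $R\cup\{a\}$. Comparing the row sums over $R$ with the column sums over $f(R)$ gives

$$p\bigl(R,\,O\setminus f(R)\bigr)=p\bigl(a,f(R)\bigr).\tag{7}$$

*Case 1: $i\ne k$.* By (V3), $k\succ_y i$, so $i$ does not hold $y=f(k)$.

Suppose $i$ holds $w=f(d)$ for some $d\in V\setminus\{i,k\}$. Extend $P$ at $a'$ through $y'$ to $i$. Lemma 1 with $(u,v,c,o)=(a,i,k,y)$ gives $i\sim_w d$, contrary to (V1).

Hence $f(i)$ is the only object of $f(V)$ that $i$ holds. By (7) with $R=V$, we have $1-p(i,f(i))\le p(a,f(V))$. Also $f(i)\succ_i y'$, because $B_p(i,y')>0$. Therefore

$$B_p(i,y')\ge p(i,f(i))\ge1-p(a,f(V))\ge p(a,y')+p(a,x_1)>p(a,y').$$

This contradicts (6).

*Case 2: $i=k$.* Then $a'\succsim_{y'}k\succ_{y'}a$. Let $R_0\subseteq V$ be the set of holders $b\ne a$ of $y$ with $b\succsim_y a$. Let $R$ be the smallest subset of $V$ that contains $R_0$ and, with each $c$, contains all holders of $f(c)$ in $V$.

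Suppose $k\notin R$, so that $y\notin f(R)$. If $a$ holds $f(c)$ with $c\in R$, then $a\succ_{f(c)}c$ by (G1) and (V1). By (G2) this edge was deleted, so $y\succ_a f(c)$. By (6) and Step 5, $a$ also holds $y'$, and $y\succ_a y'$. Now (7) gives

$$H_p(a,y)=p(R_0,y)\le p(a,f(R))<p(a,f(R))+p(a,y')\le W_p(a,y).$$

This contradicts fractional stability.

So $k\in R$. There are then distinct agents $k=c_0,c_1,\dots,c_s$ in $V$ such that $c_{t-1}$ holds $w_t=f(c_t)$ for each $t$, and $c_s\succsim_y a$. Stop the sequence at the first agent with this last property. Then $s\ge1$, and (G1) gives $c_{t-1}\succsim_{w_t}c_t$. The objects $y,y',w_1,\dots,w_s$ are distinct and off $P$.

If $s\le2$, we have found a type II cycle. If $s\ge3$, then $a\succ_y c_2$. Extend $P$ at $a'$ through $y'$ to $k$, and apply Lemma 1 with $(u,v,c,d,o,w)=(a,k,c_2,c_1,y,w_1)$. This gives $k\sim_{w_1}c_1$, contrary to (V1). $\square$

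Ex-post stability always implies fractional stability, so Theorem 1 follows.

**Remark 1 (Computation).** With acyclic priorities and strict preferences, ex-post stability can be tested by evaluating $n^2$ inequalities. A stable decomposition of a rational ex-post stable $p$ can also be found in polynomial time. This is because a rational point of an explicitly described rational polytope can be written as a convex combination of vertices in polynomial time (Grötschel, Lovász, and Schrijver, 1988). $\diamond$

### 2.4 Recognizing acyclic priorities

Definition 3 places no bound on the length of a bridge. The next result, proved in the Appendix, shows that short bridges suffice.

**Proposition 3.** *A priority structure that has a cycle has one with at most nine agents and at most nine objects. Hence acyclicity can be decided in polynomial time.*

In applications, several objects often share a priority order and some ties are large. Acyclicity then takes an explicit form.

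**Definition 4 (Tenant and floater structures).** A priority structure is

- a *tenant structure* if $N$ can be partitioned into possibly empty sets $K$ and $R$ such that every object ranks $K$ strictly, ranks $K$ above $R$, and places all but at most one agent of $R$ in its lowest class;
- a *floater structure* if there are a set $E\subseteq N$ and an agent $g\notin E$ such that the lowest class of every object is $E$ or $E\cup\{g\}$, and all other classes are singletons.

Tenant structures with $K=\emptyset$ are the familiar priorities for house allocation with existing tenants. In a floater structure, agent $g$ can be tied at the bottom for some objects and take arbitrary positions in the strict part of the order for others.

**Proposition 4.** *Tenant structures and floater structures are acyclic. Conversely, suppose that every priority order is used by at least two objects and that some object ties at least three agents. Then every acyclic structure is a tenant structure or a floater structure.*

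**Proof.** **Part 1.** In a tenant structure, tied agents lie in $R$, and agents in $K$ point only to agents in $K$. Following the legs shows that both ends of any bridge lie in $R$. A type I cycle would put two agents of $R$ outside the lowest class of $y$. In a type II cycle, $a\succ_y c_0$ gives $c_0\in R$, and then $a'$ and $c_0$ are both outside the lowest class of $y'$. Neither is possible.

In a floater structure, both ends of the bridge of a cycle lie outside $E$, since each is strictly above somebody. Each leg terminates in $E\cup\{g\}$, and $g$ is the only agent outside $E$ who can point into $E$. So both legs contain $g$, although they are disjoint.

**Part 2.** Let $C_o$ be the lowest class of $o$, and let $\tilde o$ denote another object with the same order as $o$. A tie at $o$ outside $C_o$ would form a type I cycle with $\tilde o$. So ties occur only in lowest classes. Two agents in $C_x\setminus C_y$ would form a type I cycle with $y$, so

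$$|C_x\setminus C_y|\le1\qquad(x,y\in O).\tag{8}$$

Some lowest class has at least three members, so all have at least two.

Let $R=\bigcup_o C_o$, $K=N\setminus R$, and $F=R\setminus\bigcap_o C_o$. If $F$ is empty, we have a tenant structure. If $|F|=1$, we have a floater structure. Assume $|F|\ge2$.

Suppose two agents $g_1,g_2\in F$ lie outside $C_y$. Choose $x_1,x_2$ with $g_h\in C_{x_h}$. By (8), $g_1\notin C_{x_2}$ and $g_2\notin C_{x_1}$, and therefore $C_{x_1}\setminus\{g_1\}\subseteq C_{x_2}$. Take $b\in C_{x_1}\setminus\{g_1\}$ and $k\in C_y\setminus\{b\}$. The bridge $(g_1,x_1,b,x_2,g_2)$ forms a type I cycle with $y$ and $k$. Hence every $C_y$ omits at most one agent of $R$.

It remains to show that $K$ is always ranked above $R$. Otherwise $g\succ_w h$ for some $g\in R$, $h\in K$, and $w\in O$, and then $C_w=R\setminus\{g\}$. Choose $g'\in F\setminus\{g\}$ and $y$ with $C_y=R\setminus\{g'\}$.

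- If $C_x=R$ for some $x$, take the bridge $(h,w,g,x,g')$ and any $k\in R\setminus\{g,g'\}$.
- Otherwise $|R|\ge4$. Take distinct $b,k\in R\setminus\{g,g'\}$ and the bridge $(h,w,g,\tilde y,b,\tilde w,g')$.

In both cases $h$ and $g'$ are above $k$ at $y$, which gives a type I cycle. $\square$

### 2.5 Weak preferences and weak priorities

If agents may also be indifferent, the equivalence survives only when most of the hierarchy collapses.

**Proposition 5.** *Let $n\ge4$. The following statements about a weak priority structure are equivalent.*

*(a) Whenever $j\succsim_y i\succ_y k$ with $j\ne i$, agent $i$ is the unique highest-priority agent of every object other than $y$.*

*(b) At every profile of weak preferences, ex-ante, robust ex-post, ex-post, and fractional stability coincide.*

*(c) At every profile of weak preferences, ex-post and fractional stability coincide.*

**Proof.** Assume (a), and let $p$ be fractionally stable with an envy pair $(i,y)$. Since $H_p(i,y)>0$ and $L_p(i,y)>0$, the premise of (a) holds. Since $B_p(i,y)>0$, agent $i$ holds some $x\ne y$ with $x\succsim_i y$. He passes $x$, so $H_p(i,x)>0$, contrary to (a). Hence every fractionally stable random matching is ex-ante stable. This gives (b), which implies (c).

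Now suppose (a) fails. Then $j\succsim_y i\succ_y k$ and $h\succsim_x i$ for some $x\ne y$ and $j,h\ne i$.

We can arrange that $h\ne k$. If no choice of $h$ and $k$ achieves this, then a single agent is both the only one below $i$ at $y$ and the only other one weakly above $i$ at $x$. The remaining $n-2\ge2$ agents are then weakly above $i$ at $y$ and below $i$ at $x$. Exchanging the roles of $x$ and $y$ gives the required choice.

Take two further objects $z$ and $u$. Let $i$ rank $x,y,z$ at the top in this order, and let all other agents be indifferent among all objects. Give $i$ half of $x$ and $z$, and give $k$ half of $y$ and $z$. If $h=j$, give this agent half of $x$ and $y$. Otherwise give $h$ half of $x$ and $u$, and give $j$ half of $u$ and $y$. Match the other agents deterministically.

Only $i$ passes any object, and his inequalities at $x$ and $y$ hold because of $h$ and $j$. So this random matching is fractionally stable. Every decomposition contains a matching that gives $z$ to $i$, and hence $y$ to $k$. That matching is unstable, so (c) fails. $\square$

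## 3 Generalized random matchings: unacceptable objects and more objects than agents

Let there now be $m\ge n$ objects. Each agent has strict preferences over $O\cup\{\emptyset\}$, where $\emptyset$ stands for being unmatched. Objects ranked above $\emptyset$ are **acceptable** to him. Objects continue to find all agents acceptable, and Definition 3 is unchanged.

A **generalized random matching** is a nonnegative $n\times m$ matrix $p$ with row and column sums at most one. We put $p(i,\emptyset)=1-p(i,O)$ and include the outcome $\emptyset$ in the sum defining $W_p$. The matrix is **individually rational** if agents hold only acceptable objects. It is **non-wasteful** if every acceptable object that an agent passes is fully allocated.

**Definition 5 (Stability for generalized random matchings; Aziz and Klaus, 2019).** A generalized random matching $p$ is *fractionally stable* if it is individually rational and non-wasteful, and $H_p(i,o)\ge W_p(i,o)$ for all acceptable pairs. For deterministic matchings this is weak stability. The matrix $p$ is *ex-post stable* if it is non-wasteful and is a convex combination of weakly stable deterministic matchings.

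Ex-post stability implies fractional stability by linearity.

**Theorem 2.** *Suppose $m\ge n$ and objects find all agents acceptable. Fractional and ex-post stability of generalized random matchings coincide at every profile of strict preferences if and only if the priority structure is acyclic.*

**Proof.** **Part 1.** Suppose there is a cycle, and use the construction of Proposition 1. Let the agents of the cycle accept only their listed objects, and let all other agents accept nothing and stay unmatched. Every object that somebody accepts is fully allocated, and the rest of the argument is unchanged.

**Part 2.** Let priorities be acyclic and $p$ fractionally stable. Let $\Pi$ be the polytope of generalized random matchings $q$ that

- vanish wherever $p$ does, including at $\emptyset$;
- fully allocate every object that $p$ fully allocates;
- satisfy $H_q\ge W_q$ at all acceptable pairs.

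Every element of $\Pi$ is fractionally stable, and $p\in\Pi$. It suffices to show that every extreme point $q$ of $\Pi$ is deterministic.

Let $F$ be the set of objects that $q$ fully allocates, and put $t=n-|F|$. By individual rationality and non-wastefulness, agent $i$ receives at most one outcome $u_i$ outside $F$ with positive probability. If there is such an outcome, it is the worst one he receives. These *residual* probabilities sum to $t$.

Since $m\ge n$, we can choose distinct objects $z_1,\dots,z_t\notin F$. Fill $z_1$ with one unit of residual probability, taking agents in order of priority for $z_1$ and breaking ties arbitrarily. Fill $z_2$ in the same way from what remains, and continue. Together with the entries of $q$ on $F$, this defines a bistochastic matrix $\tilde q$ on the objects $F\cup\{z_1,\dots,z_t\}$.

Give agent $i$ the following strict preferences over these objects. First come, in their original order, the objects of $F$ that are at least as good as his worst outcome under $q$. Next come $z_1,\dots,z_t$, and last the other objects of $F$.

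For objects in the first group, $H$ and $W$ are unchanged. If $i$ passes $z_h$, then $z_h$ was filled before $i$'s residual probability was used up, so no holder of $z_h$ is below $i$. He passes no object in the last group. Hence $\tilde q$ is fractionally stable.

The restricted priority structure is acyclic. By Theorem 1, $\tilde q=\sum_h\lambda_h\tilde M_h$ with positive weights and weakly stable matchings $\tilde M_h$. Form $M_h$ from $\tilde M_h$ by giving $u_i$ to each agent $i$ who receives one of $z_1,\dots,z_t$. Then $q=\sum_h\lambda_hM_h$, each $M_h$ is supported within $q$, and each $M_h$ allocates every object of $F$ exactly once.

Each $M_h$ also satisfies the stability inequalities. If $i$ passes $o$ under $q$, then $o$ lies in his first group, and the inequality is inherited from $\tilde M_h$. Otherwise $W_{M_h}(i,o)=0$.

So the only constraints of $\Pi$ that $M_h$ can violate are the capacities of objects outside $F$, and these are slack at $q$. For small $\varepsilon>0$, all points $q+\varepsilon(M_h-q)$ therefore lie in $\Pi$, and their weighted average is $q$. Since $q$ is extreme, $q=M_h$ for every $h$. $\square$

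## 4 Conclusion

The hierarchy that Aziz and Klaus establish for strict preferences and strict priorities holds, for all strict preferences, at exactly the acyclic weak priority structures. A designer can check acyclicity before collecting preferences. If it holds, linear inequalities decide whether a random matching can be implemented by a lottery over weakly stable matchings. If it fails, then for some preferences the inequalities admit a random matching whose every implementation is unstable at least half of the time.

Our characterization assumes that there are at least as many objects as agents and that objects find all agents acceptable. We have not determined the exact condition without these assumptions. Nor have we characterized when each of the other implications in (1) can be reversed under strict preferences.

## Appendix: Proof of Proposition 3

If there is a type I cycle, choose one with the shortest bridge. Otherwise choose a type II cycle with the shortest bridge. Write the bridge as $(a_1,x_1,\dots,a_r)$. It suffices to show $r\le6$, since the cycle then has at most nine agents and nine objects. Suppose $r\ge7$.

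Call the end $a_1$ *short* if $(a_1,x_1,a_2)$ or $(a_1,x_1,a_2,x_2,a_3)$ is a bridge, and define this symmetrically for $a_r$. If $a_1$ is not short, then $a_2$ does not point to $a_1$, and $a_3$ does not point to $a_2$. In that case

$$a_3\succ_{x_2}a_2\qquad\text{and}\qquad Q=(a_3,x_3,\dots,a_r)\text{ is a bridge.}$$

We also use the fact that joining two disjoint bridges end to end through an unused object gives a bridge.

**Type I.** Let $y$ and $k$ complete the cycle. By minimality, (2) holds for all bridges with fewer than $r$ agents. Each interior agent $a_t$ is an end of a shorter bridge whose other end is $a_1$ or $a_r$. Hence $k\succsim_y a_t$ for all interior agents.

We claim that either $a_1$ is short or $a_2\sim_{x_2}k$. Suppose neither holds, and apply (2) as follows.

1. Extend $Q$ at $a_r$ through $y$ to $k$. With object $x_2$ and agent $a_2$, we get $a_2\succsim_{x_2}k$. Thus $a_3\succ_{x_2}a_2\succ_{x_2}k$.
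2. Extend $Q$ at $a_3$ through $x_2$ to $k$. With $y$ and $a_2$, we get $a_2\sim_y k$.
3. The bridge $Q$ with $x_2$ and $k$ gives $k\succsim_{x_2}a_r$. The bridge $(a_2,y,k)$ with $x_2$ and $a_r$ gives $a_r\succsim_{x_2}k$.
4. So $(a_r,x_2,k)$ is a bridge. With $y$ and $a_3$, it gives $a_3\sim_y k$.

Now $(a_2,y,a_3)$ is a bridge with both ends above $k$ at $x_2$. This contradiction proves the claim.

Thus $a_1$ is an end of a bridge with at most three agents that uses only $a_1,a_2,a_3,k$ and $x_1,x_2$. If $k$ occurs in it, he is the other end. The symmetric statement holds for $a_r$. If both bridges contain $k$, glue them at $k$. Otherwise join them through $x_3$.

We obtain a bridge from $a_1$ to $a_r$ with at most six agents that avoids $y$ and $a_4$. Since $k\succsim_y a_4$, it forms a type I cycle with $y$ and $a_4$. This contradicts minimality.

**Type II.** There is now no type I cycle, so (2) holds for all bridges. With $a_1=a$ and $a_r=a'$, it gives $a_1\succ_y c_0\succsim_y a_r$. We also have $a_r\succ_{y'}a_1$.

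Suppose $a_1$ is not short. Extend $Q$ at $a_r$ through $y'$ to $a_1$, and apply (2) with $x_2$ and $a_2$. This gives $a_2\succsim_{x_2}a_1$, so $a_3\succ_{x_2}a_1$. Extending $Q$ at $a_3$ through $x_2$ to $a_1$ then gives a shorter bridge with the same ends and no new agents or objects. This contradicts minimality.

Hence $a_1$ is short. The symmetric argument, using $y$, shows that $a_r$ is short. Joining the two short bridges through $x_3$ gives a type II cycle whose bridge has at most six agents, which again contradicts minimality. $\square$
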